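# Cross-Validation Overfits the Lengthscale of the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation is a standard way to select the lengthscale of a Gaussian process. We determine its fixed-domain behaviour for the Gaussian kernel when the model is correct, so that the data are $n$ exact values of a univariate sample path with lengthscale $\ell_0$. The relative error of the estimator is $(\frac14\log n-\zeta_n\sqrt{\log n})/n$, where $\zeta_n$ converges in distribution to the first positive zero of a stationary Gaussian process. This small error ruins the credible intervals. Every standardised leave-one-out residual tends to zero, while the standardised prediction error is $n^{1/2+o(1)}$ at every unobserved point. Cross-validating a scale parameter as well does not help, but leaving out two points at a time keeps the standardised errors bounded in probability. For deterministic responses with power exponential Fourier transforms, the same method raises the known polylogarithmic lower bound on the estimator to a power of $n$.

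## 1 Introduction

A Gaussian process (GP) model supplies both a prediction and an error bar, and both depend on hyperparameters that are usually estimated from the data. For the Gaussian kernel

$$K_\ell(x,y)=\exp\Big(-\frac{(x-y)^2}{2\ell^2}\Big),$$

the main hyperparameter is the lengthscale $\ell>0$. It is commonly selected by maximum likelihood (ML) or leave-one-out cross-validation (CV). The appeal of CV is that it scores predictions and error bars directly.

Pramanick and Karvonen [12] recently proved parallel lower bounds for these two estimators when the response function lies in the reproducing kernel Hilbert space of a Gaussian kernel. Sample paths of the model are not square-integrable on $\mathbb R$ and lie in none of these spaces. This suggests a basic question: *does the cross-validated lengthscale give valid error bars when the model is exactly right?* We show that it does not.

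### 1.1 Related work

For a correctly specified Gaussian kernel, Loh and Lam [10] proved consistency of sieve ML estimators on lattices. Qaqish, Banerjee and Li [13] obtained sharp rates and asymptotic normality for ML from noisy data. They too represent Taylor coefficients as a triangular transformation of independent normal variables. Karvonen and Oates [8] argue that the kernel is overconfident because its smoothness assumption is unrealistic. In our setting that assumption holds.

CV is consistent and asymptotically normal under increasing-domain asymptotics [1]. The closest fixed-domain result is that of Bachoc, Lagnoux and Nguyen [2], who prove the same for the microergodic parameter of the exponential kernel. See [7, 11] for other finitely smooth kernels. Ginsbourger and Schärer [6] study how correlation between leave-one-out residuals affects scale estimation, and Cawley and Talbot [3] demonstrate empirically that model selection criteria can be overfitted. We know of no fixed-domain limit law for the CV estimator of the Gaussian lengthscale.

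### 1.2 Contributions

We observe $f$ without noise on sets $X_n\subset[-1,1]$ of $n$ distinct points, which need not be nested. The designs are *nondegenerate* if their empirical measures converge weakly to a measure with infinite support. Equispaced, Chebyshev and van der Corput points qualify. Write $\mu_\ell$ and $V_\ell$ for the posterior mean and variance given $X_n$. The following is a summary of Theorem 3.3.

**Theorem 1.1.** *Let $f\sim\mathcal{GP}(0,K_{\ell_0})$, let the designs be nondegenerate, and let $\hat\ell$ be the CV estimator over $[\delta,\infty)$, where $0<\delta<\ell_0$.*

1. *Let $\zeta$ be the first positive zero of a centred GP with covariance $e^{-(u-u')^2}$. Then*
$$\frac{\hat\ell}{\ell_0}=1+\frac{\log n}{4n}-\zeta_n\frac{\sqrt{\log n}}{n},\qquad\text{where }\zeta_n\to\zeta\text{ in distribution.}\tag{1.1}$$
2. *The standardised leave-one-out residuals at $\hat\ell$ tend to zero uniformly, in probability.*
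3. *Uniformly in $x\in[-1,1]\setminus X_n$,*
$$\frac{|f(x)-\mu_{\hat\ell}(x)|}{|f(x)-\mu_{\ell_0}(x)|}=n^{1/4+o_P(1)}\quad\text{and}\quad\sqrt{\frac{V_{\hat\ell}(x)}{V_{\ell_0}(x)}}=n^{-1/4+o_P(1)}.$$
*With probability tending to one, the credible intervals of any fixed level miss $f$ at every such $x$.*

Thus the leave-one-out diagnostics report that the error bars are too wide, when they are too narrow by a factor of nearly $\sqrt n$.

The reason is that, up to signs and to first order, the $n$ residuals all equal one random function of $\ell$, and this function has zeros. At a zero, the model appears to predict every omitted observation very well. The criterion also rewards small variances, and hence long lengthscales. It selects the last zero before the second-order part of the residuals becomes large.

Three further results use the same expansion. If a scale parameter is cross-validated too, the posterior variance is too small by a factor of order at least $n$, for every design (Theorem 3.4). Leaving out pairs reduces the relative error to $O_P(1/n)$ and gives bounded standardised errors (Theorem 3.5). For the function with Fourier transform $e^{-\beta|\omega|^\gamma}$, $\gamma>2$, the lower bound $(\log n)^{(\gamma-2)/(2\gamma)}$ of [12] improves to $n^{(\gamma-2)/(2\gamma)}$ (Theorem 3.6).

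## 2 Setting and preliminaries

Throughout, $n$ is sufficiently large and $L=\log n$. Positive constants $c,C$ and those in $O(\cdot)$ may depend on $\delta$ and $\ell_0$. They depend on the design sequence only where nondegeneracy is assumed. We write $\tilde O(h)$ for $O(L^Ch)$, and "with high probability" means with probability tending to one.

### 2.1 Gaussian processes and cross-validation

For a finite set $X$ with Gram matrix $K_\ell(X)$, and $x\notin X$, put

$$\mu_\ell(x\mid X)=K_\ell(x,X)^\intercal K_\ell(X)^{-1}f(X),\qquad V_\ell(x\mid X)=1-K_\ell(x,X)^\intercal K_\ell(X)^{-1}K_\ell(x,X).$$

The *standardised error* is $r_\ell(x\mid X)=(f(x)-\mu_\ell(x\mid X))/\sqrt{V_\ell(x\mid X)}$. Let $X_n^i=X_n\setminus\{x_i\}$ and $X_n^{ij}=X_n\setminus\{x_i,x_j\}$. The standardised leave-one-out residuals are $\rho_i(\ell)=r_\ell(x_i\mid X_n^i)$. We write $\bar x$ for the mean of $X_n$ and $v_n=n^{-1}\sum_i(x_i-\bar x)^2$.

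**Definition 2.1** ([12]; [14, Section 5.4.2]). The *CV estimator* $\hat\ell$ is any measurable minimiser over $[\delta,\infty)$ of

$$\mathcal L_{\mathsf{CV}}(\ell)=\sum_{i=1}^n\big[\rho_i(\ell)^2+\log V_\ell(x_i\mid X_n^i)\big].$$

If there is no minimiser, then $\hat\ell=\infty$.

### 2.2 Power series coordinates

We use the standard power series description of the Gaussian kernel [15]. Let $l^2(\mathbb Z)$ have basis $(e_k)$, norm $\|\cdot\|$ and shift $Se_k=e_{k+1}$. Identify a sequence $u$ supported on $k\ge0$ with the function $u(z)=\sum_ku_kz^k/\sqrt{k!}$. With $\kappa_\xi=(\xi^k/\sqrt{k!})_{k\ge0}$, we have $u(\xi)=\langle u,\kappa_\xi\rangle$ and $\langle\kappa_\xi,\kappa_\eta\rangle=e^{\xi\eta}$.

Fix $\ell\ge\delta$ and a centre $x_0\in[-1,1]$ such that $|\sum_{i=1}^n(x_i-x_0)|\le2$. Put $\xi_i=(x_i-x_0)/\ell$. Let $P$ be the orthogonal projection onto $\mathcal M=\operatorname{span}\{\kappa_{\xi_1},\dots,\kappa_{\xi_n}\}$, and set

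$$w_i(z)=\prod_{j\ne i}(z-\xi_j),\qquad\Psi_i=\frac{Pw_i}{\sqrt{(n-1)!}}.$$

For an entire response function $f$, define $a=a(\ell)$ by

$$e^{z^2/2}f(x_0+\ell z)=\sum_{k\ge0}a_k\frac{z^k}{\sqrt{k!}},\qquad a_k=0\text{ for }k<0.\tag{2.1}$$

The sequence $a$ need not be square-summable, but $\langle a,u\rangle$ converges absolutely for $u\in\mathcal M$.

**Lemma 2.2.** *We have*

$$V_\ell(x_i\mid X_n^i)=\frac{e^{-\xi_i^2}w_i(\xi_i)^2}{(n-1)!\,\|\Psi_i\|^2}\quad\text{and}\quad|\rho_i(\ell)|=\frac{|\langle a,\Psi_i\rangle|}{\|\Psi_i\|}.$$

*Proof.* The vectors $\phi_j=e^{-\xi_j^2/2}\kappa_{\xi_j}$ have Gram matrix $K_\ell(X_n)$ and satisfy $\langle a,\phi_j\rangle=f(x_j)$. Let $\phi$ be the component of $\phi_i$ orthogonal to the other $\phi_j$. The leave-one-out variance is $\|\phi\|^2$ and the leave-one-out error is $\langle a,\phi\rangle$. Since $\Psi_i\in\mathcal M$ is nonzero and orthogonal to the other $\phi_j$, we have $\phi=\langle\phi_i,\Psi_i\rangle\Psi_i/\|\Psi_i\|^2$. ∎

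### 2.3 Expansions of variances and residuals

Define

$$\|u\|_*=\sum_{k\in\mathbb Z}e^{|k-n|}|u_k|,\qquad q=\frac1{2n}\sum_{i=1}^n\xi_i^2,\qquad U_q=e^{q(S^2-S^{-2})}.$$

The operator $U_q$ is orthogonal and commutes with $S$. Both $S$ and $S^{-1}$ have norm $e$ with respect to $\|\cdot\|_*$.

**Proposition 2.3.** *There are $\psi_1,\psi_2\in\mathcal M$, depending continuously on $\ell$, such that for all $i$ and $j=1,2$,*

$$\|\Psi_i-\psi_1-\xi_in^{-1/2}\psi_2\|_*\le Cn^{-1},\qquad\|\psi_j-U_qe_{n-j}\|_*\le Cn^{-1/2}.\tag{2.2}$$

*In particular, $\|\Psi_i\|=1+O(n^{-1/2})$ and $\|\Psi_i\|_*\le C$. Moreover,*

$$\sum_kku_k^2\le Cn\|u\|^2\quad\text{for all }u\in\mathcal M.\tag{2.3}$$

*Proof. Step 1: coefficient bounds.* Let $E(z)=\prod_i(1-\xi_iz/\sqrt n)$ and $H=1/E$. Both $|\xi_i|$ and $|\sum_i\xi_i|$ are at most $2/\delta$, so $\log E(z)=-qz^2+O(n^{-1/2})$ on $|z|\le e^4$. By Cauchy's estimates, the $j$th Taylor coefficients of $E$ and $H$ are $O(e^{-4j})$. Those of $E-e^{-qz^2}$ and $H-e^{qz^2}$ are $O(n^{-1/2}e^{-4j})$.

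For $k\ge0$, let $g_k=(k!\,n^{n-k}/n!)^{1/2}$. Then $2\log g_k$ equals $\sum_{j=1}^{k-n}\log(1+j/n)$ if $k\ge n$, and $-\sum_{j=0}^{n-k-1}\log(1-j/n)$ otherwise. Since $-\int_0^u\log(1-s)\,ds\le u^2$ on $[0,1]$,

$$1\le g_k\le e^{(k-n)^2/(2n)}.\tag{2.4}$$

Let $G$ and $G^-$ be the diagonal operators with entries $g_k$ and $1/g_k$ for $k\ge0$, and zero for $k<0$. By (2.4), the $k$th entry of $G^--I$ is $O(e^{|k-n|}/n)$. The same holds for $G-I$ when $k\le2n$. Hence, for $0\le k\le2n$,

$$\|GE(S^{-1})e_k-e^{-qS^{-2}}e_k\|_*+\|G^-H(S)e_k-e^{qS^2}e_k\|_*\le Cn^{-1/2}e^{2|k-n|}.\tag{2.5}$$

*Step 2: $P$ is bounded in $\|\cdot\|_*$.* We write $\mathcal M$ as a graph over the first $n$ coordinates, as in the RBF-QR algorithm [5]. The generating function of $G\kappa_\xi$ is a multiple of $(1-\xi z/\sqrt n)^{-1}$. By partial fractions, a sequence $u$ supported on $k\ge0$ lies in $\mathcal M$ exactly when

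$$\sum_kg_ku_kz^k=\pi(z)H(z)\quad\text{for a polynomial }\pi\text{ of degree less than }n.\tag{2.6}$$

Here $\pi$ is the truncation of $E(z)\sum_{m<n}g_mu_mz^m$. Therefore $\mathcal M$ consists of the sequences with $u_p=\sum_{m=0}^{n-1}B_{pm}u_m$ for $p\ge n$, where

$$|B_{pm}|\le C(n-m)e^{-4(p-m)}g_m/g_p\le Ce^{-2(p-m)}.$$

This proves (2.3). It also shows that $B$ and $B^\intercal$ are bounded from $\|\cdot\|$ to $\|\cdot\|_*$.

For a general $u$, write $u_-$ and $u_+$ for its parts on $[0,n)$ and $[n,\infty)$. Then $(Pu)_+=B(Pu)_-$. Since $u-Pu$ is orthogonal to the graph, $(Pu)_-=u_-+B^\intercal(u-Pu)_+$. Thus $\|Pu\|_*\le\|u\|_*+C\|u\|\le C\|u\|_*$.

*Step 3: the expansion.* Let $E_i(z)=E(z)/(1-\xi_iz/\sqrt n)$, whose coefficients are also $O(e^{-4j})$. Direct calculation gives

$$\frac{w_i}{\sqrt{(n-1)!}}=GE_i(S^{-1})e_{n-1},\qquad E_i=E+\xi_in^{-1/2}zE+\xi_i^2n^{-1}z^2E_i.$$

The first bound in (2.2) follows with $\psi_j=PGE(S^{-1})e_{n-j}$.

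For $0\le k<n$, the vector $G^-H(S)e_k$ lies in $\mathcal M$ by (2.6). For $k\ge n$, the vector $GE(S^{-1})e_k$ is a multiple of $z^{k-n}\prod_i(z-\xi_i)$ and so is orthogonal to $\mathcal M$. By (2.5), the quantities

$$\|(I-P)e^{qS^2}e_k\|_*\quad(k<n)\qquad\text{and}\qquad\|Pe^{-qS^{-2}}e_k\|_*\quad(k\ge n)$$

are at most $Cn^{-1/2}e^{2|k-n|}$. For $|k-n|>n$ this follows instead from the trivial bound $Ce^{|k-n|}$. Now, for $j=1,2$,

$$U_qe_{n-j}=\sum_{m\ge0}\frac{(-q)^m}{m!}e^{qS^2}e_{n-j-2m}=e^{-qS^{-2}}e_{n-j}+\sum_{m\ge1}\frac{q^m}{m!}e^{-qS^{-2}}e_{n-j+2m}.$$

Up to errors of $\|\cdot\|_*$-norm $O(n^{-1/2})$, the first series gives $U_qe_{n-j}=PU_qe_{n-j}$, the second gives $PU_qe_{n-j}=Pe^{-qS^{-2}}e_{n-j}$, and (2.5) identifies this last vector with $\psi_j$. ∎

**Corollary 2.4.** *Uniformly in the design, in $\ell\ge\delta$ and in $x\in[-1,1]\setminus X_n$,*

$$V_\ell(x\mid X_n)=\big(1+O(n^{-1/2})\big)\,e^{-(x-\bar x)^2/\ell^2}\,\frac{\prod_{i=1}^n(x-x_i)^2}{n!\,\ell^{2n}}.\tag{2.7}$$

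*Proof.* Apply Lemma 2.2 and Proposition 2.3 to $X_n\cup\{x\}$ with centre $\bar x$. ∎

Two-sided bounds of this form, with a gap exponential in $n$, appear in [9, 16].

Now let $f\sim\mathcal{GP}(0,K_{\ell_0})$ and $x_0=\bar x$. Our statements concern only the law of $f$ for each $n$. We may therefore define $f$ by (2.1) at $\ell=\ell_0$, with $a_k(\ell_0)=Z_k$ for $k\ge0$, where $(Z_k)_{k\in\mathbb Z}$ are independent standard normal variables. Parameterise the lengthscale as

$$\ell_t=\ell_0e^{t/(n-1)}.$$

Let $q_0=v_n/(2\ell_0^2)$. The variables $W_j=\langle Z,U_{q_0}e_{n-j}\rangle$ are independent and standard normal. Define

$$R_j(t)=e^t\sum_{m\ge0}\frac{(-t)^m}{m!}W_{j+2m},\qquad j=0,1,2.\tag{2.8}$$

The joint law of these processes depends on neither $n$ nor the design, and $R_1$ is independent of $(R_0,R_2)$.

**Proposition 2.5.** *There is a continuous process $R^*$ such that the following hold with high probability, uniformly in $|t|\le L^2$, $i\ne j$ and $x\in[-1,1]\setminus X_n$. Each of $R_0(t),R_1(t),R_2(t)$ is $\tilde O(e^{2|t|})$, and*

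$$|\rho_i(\ell_t)|=\big(1+O(n^{-1/2})\big)\Big|R^*(t)+\frac{x_i-\bar x}{\ell_t\sqrt n}R_2(t)\Big|+\tilde O(e^{2|t|}n^{-1}).\tag{2.9}$$

*Moreover, each of the differences*

$$R^*(t)-R_1(t),\qquad|r_{\ell_t}(x\mid X_n)|-|R_0(t)|,\qquad|r_{\ell_t}(x_j\mid X_n^{ij})|-|R_2(t)|\tag{2.10}$$

*is $\tilde O(e^{2|t|}n^{-1/2})$.*

*Proof.* With $\lambda=\ell_t/\ell_0$, definition (2.1) gives

$$a_k(\ell_t)=\lambda^k\sum_{m\le k/2}\frac1{m!}\Big(\frac{\lambda^{-2}-1}2\Big)^m\sqrt{\frac{k!}{(k-2m)!}}\,Z_{k-2m}.$$

We compare this with $A_k=e^t\sum_{m\ge0}(-t)^mZ_{k-2m}/m!$. With high probability, $|Z_k|\le\log(n+|k|)$ for all $k$. The absolute coefficients in $a_k$ sum to at most

$$\lambda^ke^{k|\lambda^{-2}-1|/2}\le Ce^{2|t|+|k-n|/4}.$$

Using Jensen's inequality for the logarithm to bound $A_k$, we obtain

$$|a_k|+|A_k|\le CLe^{2|t|+|k-n|/2}\quad\text{for all }k\in\mathbb Z.\tag{2.11}$$

We claim that

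$$|a_k-A_k|\le\tilde O(e^{2|t|}n^{-1})\,e^{|k-n|}.\tag{2.12}$$

For $|k-n|\ge2L$ this follows from (2.11). For $|k-n|<2L$, the coefficients in the two sums agree up to a factor $1+\tilde O(n^{-1})$ when $m\le L^3$. When $m>L^3$, both are at most $e^{2L^2}(2L^2)^m/m!$ in absolute value, and these terms contribute $O(n^{-1})$. This proves (2.12).

Because $U_{q_0}$ commutes with $S$, we have $\langle A,U_{q_0}e_{n-j}\rangle=R_j(t)$, which is $\tilde O(e^{2|t|})$ by (2.11). Also $q-q_0=\tilde O(n^{-1})$, so $q$ may be replaced by $q_0$ in (2.2). Together with (2.11) and (2.12), this yields

$$\langle a,\psi_j\rangle=R_j(t)+\tilde O(e^{2|t|}n^{-1/2}),\qquad j=1,2.$$

Set $R^*(t)=\langle a,\psi_1\rangle$. This is a linear combination of the data with coefficients continuous in $t$. Lemma 2.2 and (2.2) now give (2.9) and the first estimate in (2.10).

For the other two, apply the same argument to $X_n\cup\{x\}$ and to $X_n^i$, keeping the centre $\bar x$. In both cases $q=q_0+\tilde O(n^{-1})$. The relevant vectors $\Psi$ are then within $O(n^{-1/2})$ in $\|\cdot\|_*$ of $U_{q_0}e_n$ and $U_{q_0}e_{n-2}$, respectively. ∎

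## 3 Main results

Let $D(t)=n^{-1}\sum_i\rho_i(\ell_t)^2$. After division by $n$ and subtraction of a constant, (2.7) turns $\mathcal L_{\mathsf{CV}}(\ell_t)$ into

$$\Lambda(t)=D(t)-2t+v_n(\ell_0^{-2}-\ell_t^{-2})+O(n^{-1/2}).\tag{3.1}$$

The last two terms are $O(1)$ for all $\ell_t\ge\delta$ and $o(1)$ for $|t|\le L^2$. In the latter range, (2.9) and $\sum_i(x_i-\bar x)=0$ give

$$\sqrt{D(t)}=\big(1+O(n^{-1/2})\big)\Big(R^*(t)^2+\frac{v_n}{n\ell_t^2}R_2(t)^2\Big)^{1/2}+\tilde O(e^{2|t|}n^{-1}).\tag{3.2}$$

We first describe the processes $R_j$ at large $t$ and then exclude the range $t\ge L^2$. Let $Y$ be a centred GP with covariance $e^{-(u-u')^2}$. Almost surely, $Y(0)\ne0$, every zero of $Y$ is simple (Bulinskaya's theorem), and $Y$ changes sign on both half-lines (ergodicity); see [4]. Put $\nu(t)=(4\pi t)^{-1/4}e^{2t}$.

**Lemma 3.1.**

1. *For each $j$, the process $u\mapsto R_j((s+u)^2)/\nu((s+u)^2)$ converges in distribution to $Y$ as $s\to\infty$, in $C^1$ on compact intervals.*
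2. *There is an almost surely finite $\tau\ge1$, whose law does not depend on $n$, such that $R_1(t)^2+R_2(t)^2\ge t^{-8}e^{4t}$ for all $t\ge\tau$.*

*Proof.* (1) The process is analytic on any fixed complex disc once $s$ is large. With $z=s+u$ and $z'=s+\overline{u'}$, its Hermitian covariance is

$$\sqrt{4\pi zz'}\,e^{-z^2-z'^2}I_0(2zz').$$

The modified Bessel function satisfies $I_0(y)\sim e^y/\sqrt{2\pi y}$ uniformly for $|\arg y|\le\pi/4$. Hence the covariance tends locally uniformly to $e^{-(u-\overline{u'})^2}$. Locally bounded second moments and Cauchy's formula give tightness of the process and its derivatives.

(2) Let $h(t)=e^{-2t}(R_1(t),R_2(t))$. Almost surely $W_j=O(\log j)$ as $j\to\infty$, so (2.8) and Jensen's inequality give $|h'(t)|=O(\log t)$. The components of $h(t)$ are independent, with variance $e^{-2t}I_0(2t)\ge ct^{-1/2}$ for $t\ge1$. Thus $\mathbb P(|h(t)|\le\varepsilon)\le C\varepsilon^2\sqrt t$.

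On $[k,k+1]$, take a grid of spacing $k^{-5}$ and let $\varepsilon=2k^{-4}$. The probability that $|h|\le\varepsilon$ at some grid point is $O(k^{-5/2})$. The Borel–Cantelli lemma and the derivative bound give $|h|\ge k^{-4}$ on $[k,k+1]$ for all large $k$. ∎

**Lemma 3.2.** *If the designs are nondegenerate, then with high probability $D(t)\ge e^{t/2}$ for all $t\ge L^2$.*

*Proof.* Write $K=K_{\ell_t}(X_n)$, $y=f(X_n)$ and $Q(t)=y^\intercal K^{-1}y$. Recall that $\rho_i=(K^{-1}y)_i/\sqrt{(K^{-1})_{ii}}$ [14, Section 5.4.2].

We first bound the derivative of $\rho_i$. For $\alpha\in\mathbb R^n$, the vector $u=\sum_i\alpha_ie^{-\xi_i^2/2}\kappa_{\xi_i}$ satisfies

$$\|u\|^2=\alpha^\intercal K\alpha,\qquad\ell\,\partial_\ell u_k=\sqrt{(k+1)(k+2)}\,u_{k+2}-ku_k.$$

By (2.3), there is $C_0\ge1$, depending only on $\delta$, with $|\alpha^\intercal(\partial_tK)\alpha|\le C_0\alpha^\intercal K\alpha$. It follows that $|Q'|\le C_0Q$ and $|\partial_t\rho_i|\le\frac32C_0\sqrt Q$. Since $Q(0)\sim\chi_n^2$ is at most $2n$ with high probability, we then have

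$$|\partial_t\rho_i(\ell_t)|\le e^{C_0t}\quad\text{for all }i\text{ and }t\ge L^2.\tag{3.3}$$

Fix an integer $k$ with $2k/3\ge C_0+2$. By nondegeneracy, we can label the points so that the distances between $x_1,\dots,x_k$ are bounded below independently of $n$. Let $M$ be the leading $k\times k$ block of $K^{-1}$ and $\Delta$ its diagonal part. Let $M_0$ and $\Delta_0$ be their values at $t=0$.

Given the remaining data, $(y_1,\dots,y_k)$ has covariance $M_0^{-1}$, and $(\rho_1,\dots,\rho_k)$ is its affine image with linear part $\Delta^{-1/2}M$. By Hadamard's inequality, the density of this image is at most

$$\frac{(\det\Delta\,\det M_0)^{1/2}}{\det M}\le\frac{\det\Delta}{\det M}\Big(\frac{\det\Delta_0}{\det\Delta}\Big)^{1/2}.$$

The last factor is at most $Ce^{-kt}$, by (2.7) and $\Delta_{ii}^{-1}=V_{\ell_t}(x_i\mid X_n^i)$. The determinant of the conditional covariance $M^{-1}$ is a product of successive conditional variances. Hence (2.7) also gives, for $t\ge L^2$,

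$$\frac{\det\Delta}{\det M}=\prod_{j=1}^k\frac{V_{\ell_t}(x_j\mid X_n\setminus\{x_1,\dots,x_j\})}{V_{\ell_t}(x_j\mid X_n^j)}\le C(n\ell_t^2)^{k(k-1)/2}\le e^t.$$

Therefore

$$\mathbb P\Big(\max_{i\le k}|\rho_i(\ell_t)|\le2e^{t/3}\Big)\le Ce^{t-2kt/3}\le Ce^{-(C_0+1)t}.$$

On each interval $[s,s+1]$, with $s=L^2,L^2+1,\dots$, take a grid of spacing $1/\lceil e^{C_0(s+1)}\rceil$. The sum of these probabilities over all grid points is $O(e^{-L^2})$. By (3.3), with high probability $\max_i|\rho_i(\ell_t)|\ge e^{t/3}$ for all $t\ge L^2$. Then $D(t)\ge e^{2t/3}/n\ge e^{t/2}$. ∎

### 3.1 The limit law

**Theorem 3.3.** *Under the assumptions of Theorem 1.1, $\hat\ell$ is finite with high probability. The variables $\zeta_n$ defined by (1.1) converge in distribution to $\zeta$, and $\max_i|\rho_i(\hat\ell)|\to0$ in probability. Let $\hat t=(n-1)\log(\hat\ell/\ell_0)$. There are variables $N_n$, converging in distribution to $\mathcal N(0,1)$, such that uniformly in $x\in[-1,1]\setminus X_n$,*

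$$\frac{V_{\hat\ell}(x\mid X_n)}{V_{\ell_0}(x\mid X_n)}=(1+o_P(1))e^{-2\hat t},\qquad|r_{\hat\ell}(x\mid X_n)|=\frac{e^{2\hat t}}{(4\pi\hat t)^{1/4}}\big(|N_n|+o_P(1)\big).\tag{3.4}$$

*Proof.* Put

$$t(u)=\big(\tfrac12\sqrt L+u\big)^2=\tfrac14L+u\sqrt L+u^2,\qquad Y_{j,n}(u)=\frac{R_j(t(u))}{\nu(t(u))}.$$

By Lemma 3.1 and Skorokhod's representation theorem, we may assume that $Y_{1,n}\to Y$ almost surely in $C^1$ on compact intervals. Passing to subsequences, we may also assume that $\tau\le L/4$ and that the events of Proposition 2.5 and Lemma 3.2 hold for all large $n$. Let $-\zeta$ be the largest negative zero of $Y$. By time reversal, $\zeta$ has the stated law.

*Step 1: a lengthscale with small residuals.* On compact intervals,

$$\frac{R^*(t(u))}{\nu(t(u))}=Y_{1,n}(u)+\tilde O(n^{-1/2}).\tag{3.5}$$

Since $Y$ changes sign at $-\zeta$, the continuous process $R^*$ has a zero $t^*=t(u^*)$ with $u^*\to-\zeta$. As $\zeta>0$, equation (3.2) gives

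$$\sqrt{D(t^*)}=\tilde O(e^{2t^*}n^{-1/2})=\tilde O\big(e^{-(2\zeta+o(1))\sqrt L}\big)\to0.$$

Thus $\Lambda(t^*)=-2t^*+o(1)<0$.

*Step 2: localisation.* Suppose $\frac14L+5\log L\le t\le L^2$. Lemma 3.1 and (2.10) give $R^*(t)^2+R_2(t)^2\ge\frac12t^{-8}e^{4t}$. Nondegeneracy bounds $v_n$ away from zero, so (3.2) yields

$$D(t)\ge ct^{-8}e^{4t}/n\ge cL^4.$$

Hence $\Lambda(t)>0$ on this interval. By Lemma 3.2, $\Lambda$ is also positive on $[L^2,\infty)$ and tends to infinity. A minimiser therefore exists, and $\hat t\le\frac14L+5\log L$.

Since $D\ge0$, the inequality $\Lambda(\hat t)\le\Lambda(t^*)$ first gives $\hat t\ge t^*-C$. It then gives

$$0\le D(\hat t)\le2(\hat t-t^*)+o(1).\tag{3.6}$$

In particular, $\hat t=t(\hat u)$ with $-\zeta-o(1)\le\hat u\le o(1)$.

*Step 3: the minimiser lies at the zero.* By (3.6), $D(\hat t)\le L$, so (3.2) gives $|R^*(\hat t)|\le C\sqrt L$. Because $\nu(\hat t)=n^{1/2+o(1)}$, equation (3.5) implies

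$$|Y_{1,n}(\hat u)|\le n^{-1/2+o(1)}.$$

The only zero of $Y$ in $[-\zeta,0]$ is $-\zeta$. Hence $\hat u\to-\zeta$ and $\hat t=\frac14L-(\zeta+o(1))\sqrt L$. Since $\hat\ell/\ell_0-1=\hat t/n+\tilde O(n^{-2})$, this proves (1.1).

The same bound on $Y_{1,n}$ holds at $u^*$. As $Y'(-\zeta)\ne0$, the mean value theorem gives $|\hat u-u^*|\le n^{-1/2+o(1)}$, and so $\hat t-t^*\to0$. Now (3.6) gives $D(\hat t)\to0$, and (3.2) gives $R^*(\hat t)\to0$. The other terms in (2.9) tend to zero as in Step 1. Thus $\max_i|\rho_i(\hat\ell)|\to0$.

*Step 4: prediction.* The first formula in (3.4) follows from (2.7). Let $u_n$ be the largest negative zero of $Y_{1,n}$, so that $u_n\to-\zeta$. It is a function of $R_1$ and is therefore independent of $R_0$. Conditionally on $u_n$, the variable $N_n=Y_{0,n}(u_n)$ is centred normal with variance tending to one.

The derivatives of $Y_{0,n}$ are bounded in probability on compact intervals, and $\hat u-u_n\to0$. Hence $Y_{0,n}(\hat u)=N_n+o_P(1)$. The second formula in (3.4) now follows from (2.10). ∎

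At the true lengthscale, (2.10) gives $|r_{\ell_0}(x\mid X_n)|=|W_0|+o_P(1)$ uniformly in $x$. Combining this with (3.4) and $e^{\hat t}=n^{1/4+o_P(1)}$ proves the last part of Theorem 1.1.

### 3.2 Unknown scale

One might hope that a fitted scale parameter would widen the intervals. For the kernel $\sigma^2K_\ell$, the CV criterion is

$$\sum_{i=1}^n\big[\sigma^{-2}\rho_i(\ell)^2+\log\big(\sigma^2V_\ell(x_i\mid X_n^i)\big)\big].$$

**Theorem 3.4.** *Let $f\sim\mathcal{GP}(0,\sigma_0^2K_{\ell_0})$ and let the designs be arbitrary. Let $(\tilde\sigma,\tilde\ell)$ minimise this criterion over $(0,\infty)\times[\delta,\delta']$, where $0<\delta<\ell_0<\delta'<\infty$. Then*

$$\sup_{x\in[-1,1]\setminus X_n}\frac{\tilde\sigma^2V_{\tilde\ell}(x\mid X_n)}{\sigma_0^2V_{\ell_0}(x\mid X_n)}=O_P(n^{-1}).$$

*Given the data, a fitted credible interval of fixed level contains $f(x)$ with probability $O_P(n^{-1/2})$, uniformly in such $x$.*

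*Proof.* We may take $\sigma_0=1$. For fixed $t$, the optimal value of $\sigma^2$ is $D(t)$. By (2.7), the resulting criterion divided by $n$ is, up to a constant, $\log D(t)-2t+O(1)$.

The first part of Lemma 3.1 implies that $R_1$ almost surely changes sign on $(0,\infty)$. Its law does not depend on $n$. By (2.10), with high probability $R^*$ therefore has a positive zero $t^*=O_P(1)$, and (3.2) gives $D(t^*)=O_P(n^{-1})$. Writing $\tilde\ell=\ell_{\tilde t}$, minimality yields

$$\tilde\sigma^2e^{-2\tilde t}\le CD(t^*)e^{-2t^*}=O_P(n^{-1}).$$

By (2.7), $V_{\tilde\ell}(x\mid X_n)\le Ce^{-2\tilde t}V_{\ell_0}(x\mid X_n)$, which proves the first claim. The second follows because the conditional density of $f(x)$ is at most $V_{\ell_0}(x\mid X_n)^{-1/2}$. ∎

### 3.3 Leaving out two points

Overfitting is possible because $R_2^2$ has weight only $1/n$ in (3.2). Scoring omitted pairs by their joint predictive density gives it full weight. Let $\hat\ell_2$ minimise

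$$\mathcal L_2(\ell)=-2\sum_{i\ne j}\log p_\ell\big(f(x_i),f(x_j)\mid f(X_n^{ij})\big)$$

over $[\delta,\infty)$, where $p_\ell$ is the conditional density under $\mathcal{GP}(0,K_\ell)$.

**Theorem 3.5.** *Under the assumptions of Theorem 1.1, $\hat\ell_2$ exists with high probability, and*

$$\frac{\hat\ell_2}{\ell_0}=1+O_P(n^{-1}),\qquad\sup_{x\in[-1,1]\setminus X_n}|r_{\hat\ell_2}(x\mid X_n)|=O_P(1).$$

*Proof.* Factor each joint density into two conditional densities and apply (2.7). After division by $n(n-1)$ and subtraction of a constant, the criterion becomes

$$\Lambda_2(t)=D_2(t)-\Big(4-\frac2{n-1}\Big)t+O(1).$$

Here $D_2(t)$ is the average of $\rho_i(\ell_t)^2+r_{\ell_t}(x_j\mid X_n^{ij})^2$ over $i\ne j$, so $D_2\ge D$. For $|t|\le L^2$, Proposition 2.5 gives

$$\sqrt{D_2(t)}=\sqrt{R_1(t)^2+R_2(t)^2}+\tilde O(e^{2|t|}n^{-1/2}).$$

Thus $\Lambda_2(0)=O_P(1)$. By Lemmas 3.1 and 3.2, with high probability,

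$$\Lambda_2(t)+C\ge\begin{cases}3|t|,&t\le0,\\ \frac12t^{-8}e^{4t}-4t,&\tau\le t\le L^2,\\ e^{t/2}-4t,&t\ge L^2.\end{cases}$$

Hence minimisers exist and satisfy $t=O_P(1)$. The bound on the standardised error follows from (2.10). ∎

### 3.4 Deterministic response functions

The bounds in [12] control each residual by the full Hilbert space norm of $f$. Proposition 2.3 shows that the residuals are governed by the coefficients $a_k$ with $k$ near $n$, which can be much smaller.

**Theorem 3.6.** *Let $\gamma>2$ and $p=\gamma/(\gamma-1)$. Let $f$ be entire and real on $\mathbb R$. Suppose that, for some $M,\theta>0$,*

$$|f(z)|\le Me^{M|z|^p}\text{ on }\mathbb C\quad\text{and}\quad|f(z)|\le M\text{ when }|\operatorname{Im}z|\le\theta|\operatorname{Re}z|.$$

*Then there is $c>0$ such that $\hat\ell\ge cn^{(\gamma-2)/(2\gamma)}$ for every design and all large $n$. The assumptions hold if $\hat f(\omega)=e^{-\beta|\omega|^\gamma}$ with $\beta>0$.*

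*Proof.* Constants may now depend on $M$, $\theta$ and $\gamma$. Let $\varepsilon=\min\{\theta,1\}/2$, choose $b>0$ with $M(2b)^p\le\varepsilon^2$, and put $\alpha=bn^{1/p-1/2}=bn^{(\gamma-2)/(2\gamma)}$.

Suppose $|z|\ge\sqrt n$. If $|\operatorname{Im}z|\le\varepsilon|z|$, then $\bar x+\alpha z$ lies in the sector where $|f|\le M$. Otherwise,

$$|f(\bar x+\alpha z)|\le Me^{M(2\alpha|z|)^p}\le Me^{\varepsilon^2|z|^2}\le Me^{(\operatorname{Im}z)^2}.$$

In both cases, $|e^{z^2/2}f(\bar x+\alpha z)|\le Me^{|z|^2/2}$. Cauchy's estimate on $|z|^2=\max\{n,k\}$, Stirling's formula and (2.4) give $|a_k(\alpha)|\le Cn^{1/4}e^{|k-n|}$. Lemma 2.2 and Proposition 2.3 then give $\rho_i(\alpha)^2\le C\sqrt n$. By (2.7), every $\ell\in[\delta,\alpha/2]$ satisfies

$$\frac{\mathcal L_{\mathsf{CV}}(\ell)-\mathcal L_{\mathsf{CV}}(\alpha)}n\ge2(n-1)\log2-C\sqrt n>0.$$

Therefore $\hat\ell\ge\alpha/2$.

For the last claim, write $f(z)=(2\pi)^{-1/2}\int_0^\infty e^{-\beta\omega^\gamma}(e^{i\omega z}+e^{-i\omega z})\,d\omega$. Young's inequality gives the growth bound. If $|\arg z|\le\pi/(4\gamma)$, rotate the two integrals to the rays $\arg\omega=\pm\pi/(4\gamma)$, respectively. Both integrands are then bounded by $e^{-\beta|\omega|^\gamma/\sqrt2}$. Since $f$ is even, it is bounded on the double sector. ∎

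## 4 Discussion

For the Gaussian kernel, consistency of a lengthscale estimator says little about the fitted model. By (2.7), a relative change of $1/n$ in the lengthscale already changes the posterior variance by a constant factor. Leave-one-out CV makes an error larger than this by a factor of order $\log n$, and its credible intervals lose all coverage. Theorem 3.5 shows that the data contain enough information to avoid this, although it does not assert nominal coverage.

Convergence in (1.1) is slow, because the random term $\zeta\sqrt{\log n}$ is comparable to $\frac14\log n$ at practical sample sizes. The underlying expansion in Proposition 2.5 has polynomially small errors, and Theorem 3.4 has no such slowly vanishing correction. We have not run numerical experiments.

The proofs use noiseless data and one input dimension, where each new point adds one polynomial degree. In higher dimensions there are many monomials of top degree, and the residuals need not reduce to a single random function. Whether CV overfits the Gaussian lengthscale there remains open.
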